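\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\ft}{\preceq}
\newcommand{\eqft}{\equiv}
\newcommand{\simul}{\precsim}
\newcommand{\fwd}{\sqsubseteq}
\newcommand{\comp}{\mathbin{\|_{\star}}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{When Equally Fast Means Bisimilar:\\ Timed Schedulers and Timing Anomalies\\ in Semi-Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

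\begin{document}
\maketitle

\begin{abstract}
Replacing a component by a faster one can slow down the system around it. Pedersen, Bacci, and Larsen exhibited such timing anomalies for a trace-based faster-than relation on semi-Markov decision processes, and their decidable remedy excludes non-determinism. We ask whether non-determinism can itself be the remedy, when it is resolved by schedulers that remember time. We consider finite processes with at least two actions, each of which is accepted with probability one in every state. If the residence-time distributions are continuous, we prove that two processes are equally fast exactly when they are bisimilar, although only action sequences and their total durations are observed. We then show that a faster component causes no anomaly, in any context and under any monotone composition, in two cases. In the first, the faster component has no probabilistic branching and residence times can be arbitrarily short. In the second, residence times are exponential, transitions do not depend on the action, and there are at least as many actions as the branching degree of the slower component. This bound on the number of actions is optimal.
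\end{abstract}

\section{Introduction}
A real-time system is often improved one component at a time. For this to be sound, the notion of being faster must survive composition with the rest of the system.

Pedersen, Bacci, and Larsen~\cite{PBL} study this issue for semi-Markov decision processes (SMDPs), in which a scheduler picks actions and the time spent in a state follows an arbitrary distribution. A process $U$ is \emph{faster than} $V$ if every scheduler for $V$ can be answered by a scheduler for $U$ that completes each action sequence by each deadline with at least the same probability. They find that this relation is incomparable with bisimilarity and that it suffers from \emph{parallel timing anomalies}: $U$ may be faster than $V$ although $U$ in a context $W$ is not faster than $V$ in that context. Their anomalies use a single action, and their decidable condition for avoiding anomalies excludes non-determinism.

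In this paper we ask whether non-determinism can \emph{repair} the relation. A choice between actions gives the scheduler of $V$ a way to report what it has seen, and the scheduler of $U$ has to produce the same reports. We show that this changes the relation fundamentally if schedulers can see how much time has passed. All our processes are finite and accept every action with probability one in every state.

Our first result concerns processes that are \emph{equally fast}, meaning that each is faster than the other. With at least two actions and continuous residence-time distributions, equally fast processes are exactly the bisimilar ones (Theorem~\ref{thm:bisim}). Thus a linear-time equivalence, which observes neither states nor individual delays, determines the whole branching structure. For these processes it is therefore a congruence, and it can be decided by partition refinement. The comparison with bisimilarity under schedulers that remember time was left open in~\cite{PBL}.

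Our second result is that choice removes anomalies, in all contexts and for all monotone compositions, including the minimum, maximum, and product compositions of~\cite{PBL}. Two actions suffice if $U$ has no probabilistic branching and the residence times of $V$ can be arbitrarily short (Theorem~\ref{thm:det}). To measure how much choice is needed in the presence of branching, we take continuous-time Markov chains with at most $d$ successors per state and give their one action $k$ different names. Then anomalies are impossible if and only if $k \geq \max\{2,d\}$ (Theorem~\ref{thm:threshold}).

Choice and the clock are both needed. Each of the two results fails if there is only one action, and each fails if schedulers remember only states and actions.

\textbf{Related Work.}
The faster-than relation was introduced for generative processes in~\cite{PFBLM}, where it was proved undecidable. The reactive version, the compositions, and the anomalies are from~\cite{PBL}, which is the work closest to ours. Wolf et al.~\cite{WBM} compare the trace equivalences that different classes of schedulers induce on interactive Markov chains. For labelled Markov decision processes, where the moves of the scheduler are hidden, mutual trace refinement is undecidable~\cite{FKS}.

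There are several known ways of recovering branching structure from observations. Larsen and Skou~\cite{LS} use tests that copy the process. Song et al.~\cite{SZG} show that the logic CSL characterises bisimilarity on a large class of continuous-time Markov decision processes. They too exploit deadlines, but CSL has state labels and nested probability operators. Segala's probabilistic forward simulation~\cite{Segala} was shown by Lynch et al.~\cite{LSV} to be trace-distribution inclusion in all contexts, and Jonsson and Yi~\cite{JY} obtain a simulation from testing with rewards. We borrow the notion of forward simulation, the use of rewards, and the idea of reporting states through actions. The relation we start from, however, involves no copying, nesting, or quantification over contexts.

\section{Notation and Preliminaries}
We write $\dist(X)$ for the set of probability measures on $X$ and $\delta_x$ for a Dirac measure. For $\mu \in \dist(\Rp)$ we let $F_\mu(t) = \mu([0,t])$ and $m(\mu) = \min \supp \mu$, and we call $\mu$ \emph{continuous} if it has no atoms. We often use that $F_\mu \geq F_\nu$ holds exactly when there are random variables $X \leq Y$ with laws $\mu$ and $\nu$. For a finite signed measure $\mu$ on $\Rp$ and a bounded continuous $g \colon \R \to \R$, we put
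\[\mu[g](x) = \int g(x+y)\,\mu(\mathrm{d}y).\]
This function is again bounded and continuous, and $\mu[\nu[g]] = (\mu * \nu)[g]$, where $*$ is convolution. A \emph{reward} is a bounded, continuous, non-increasing function $\R \to \R$. We fix a finite, non-empty set $L$ of actions. A vector in $\R^L$ is \emph{constant} if all its entries are equal.

Titchmarsh's convolution theorem~\cite{Titchmarsh} states that $\min\supp(f * g) = \min\supp f + \min\supp g$ for locally integrable functions $f,g$ on $\Rp$, neither of which vanishes almost everywhere. We need it in the following form.

\begin{lemma}\label{lem:titchmarsh}
Let $\nu \in \dist(\Rp)$, and let $H$ be bounded and continuous with $y_1 = \sup\{y \mid H(y) \neq 0\}$ finite. Then $\sup\{x \mid \nu[H](x) \neq 0\} = y_1 - m(\nu)$.
\end{lemma}
\begin{proof}
Apply the theorem to $F_\nu$ and $u \mapsto H(y_1-u)$. Their convolution is $t \mapsto \int_0^t \nu[H](y_1-u)\,\mathrm{d}u$.
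\end{proof}

We also need two elementary facts.

\begin{lemma}\label{lem:generic}
Given non-zero finite signed measures $\alpha_1,\dots,\alpha_N$ on $\Rp$ and reals $x_1,\dots,x_N$, there is a reward $\chi$ with $\alpha_j[\chi](x_j) \neq 0$ for all $j$.
\end{lemma}
\begin{proof}
The indicator of a half-line $(-\infty,t]$ is a bounded pointwise limit of rewards, so for each $j$ some reward $\chi_j$ has $\alpha_j[\chi_j](x_j) \neq 0$. The positive vectors $\lambda$ for which $\sum_j \lambda_j\chi_j$ fails lie in finitely many hyperplanes.
\end{proof}

\begin{lemma}\label{lem:max}
Let $N \geq 1$, let $p_1,\dots,p_N \in \R^L$ have pairwise non-constant differences, and let $\alpha_1,\dots,\alpha_N$ be non-zero reals. Then $\Gamma \mapsto \sum_j \alpha_j \max_{b \in L}(p_{j,b} + \Gamma_b)$ takes more than one value on $\Rp^L$.
\end{lemma}
\begin{proof}
Fix $a \in L$. After subtracting constant vectors, the $p_j$ are distinct and have $p_{j,a} = 0$. Say $p_1$ is minimal among them in the coordinatewise order, and let $\Gamma_b = K - p_{1,b}$ for a large $K$. The $j$-th maximum is attained at $a$ exactly when $p_j \leq p_1$, that is, when $j=1$. The right derivative in $\Gamma_a$ at this point is therefore $\alpha_1 \neq 0$.
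\end{proof}

\section{Semi-Markov Decision Processes and Timed Schedulers}
We use the model of~\cite{PBL}, restricted to finitely many states and to transitions that lose no probability.

\begin{definition}
An \emph{SMDP} $M = (S,s_0,\tau,\rho)$ consists of a finite set $S$ of states, a start state $s_0$, a transition function $\tau \colon S \times L \to \dist(S)$, and a residence-time distribution $\rho_s \in \dist(\Rp)$ for each state $s$.
\end{definition}

The \emph{branching degree} of $M$ is the largest size of the support of any $\tau(s,a)$. If it is $1$, then $M$ has a \emph{deterministic Markov kernel}. We call $M$ \emph{action-independent} if $\tau(s,a) = \tau(s)$ does not depend on $a$, and \emph{exponential} if each $\rho_s$ is exponential, with a rate $\theta(s) > 0$. Throughout, $U$ and $V$ are SMDPs with start states $u_0$ and $v_0$. We regard them as parts of their disjoint union, so that $\tau$ and $\rho$ need no further index.

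\begin{definition}
A \emph{history} is a sequence $s_0\,a_1t_1s_1 \dots a_nt_ns_n$ of states, actions, and residence times. A \emph{timed scheduler} is a measurable map $\sigma$ from histories to $\dist(L)$. It is \emph{untimed} if it ignores the $t_i$.
\end{definition}

After a history $\omega$ ending in $s_n$, the action $a_{n+1}$ is drawn from $\sigma(\omega)$. Then $t_{n+1}$ and $s_{n+1}$ are drawn independently from $\rho_{s_n}$ and $\tau(s_n,a_{n+1})$. This defines a probability measure $\prob^\sigma_M$ on runs. We write $T_n = t_1 + \dots + t_n$, and we identify a word $w \in L^n$ with the event $a_1 \dots a_n = w$.

Schedulers are timed unless we say otherwise. In constructions we let them draw and remember auxiliary random variables. As usual this adds no power, since the conditional law of the next action given the history is an ordinary scheduler that induces the same measure on runs.

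\section{The Faster-Than Relation under Timed Schedulers}

\begin{definition}\label{def:ft}
A scheduler $\sigma'$ for $U$ \emph{answers} a scheduler $\sigma$ for $V$ if
\[\prob^{\sigma'}_U(w,\ T_n \leq t) \geq \prob^{\sigma}_V(w,\ T_n \leq t) \qquad \text{for all } n \geq 1,\ w \in L^n,\ t \geq 0.\]
We say that $U$ is \emph{faster than} $V$, written $U \ft V$, if every scheduler for $V$ has an answer. If $U \ft V$ and $V \ft U$, then $U$ and $V$ are \emph{equally fast}, written $U \eqft V$.
\end{definition}

Here one answer must serve for all words and deadlines. This is the form of the relation stated in Proposition~4.4 of~\cite{PBL} and used in its comparison with bisimilarity. Definition~4.3 there lets the answer depend on the word and the deadline. For timed schedulers that is a weaker requirement, and our results do not concern it.

\begin{lemma}\label{lem:answer}
If $\sigma'$ answers $\sigma$, then for all $w \in L^n$ and $t \geq 0$,
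\[\prob^{\sigma'}_U(w) = \prob^\sigma_V(w) \quad\text{and}\quad \prob^{\sigma'}_U(w,\ T_n > t) \leq \prob^{\sigma}_V(w,\ T_n > t).\]
Moreover, $\expect^{\sigma'}_U[\mathbf{1}_w\,\phi(T_n)] \geq \expect^{\sigma}_V[\mathbf{1}_w\,\phi(T_n)]$ for every reward $\phi$.
\end{lemma}
\begin{proof}
Letting $t \to \infty$ gives $\prob^{\sigma'}_U(w) \geq \prob^\sigma_V(w)$, and both sides sum to $1$ over $L^n$. So they are equal, and given $w$, the time $T_n$ is stochastically smaller in $U$ than in $V$.
\end{proof}

\subsection{Comparison with Simulation}
As in~\cite{PBL}, a relation $R$ on states is a \emph{simulation} if for all $(v,u) \in R$ we have $F_{\rho_u} \geq F_{\rho_v}$ and, for each action $a$, some coupling of $\tau(v,a)$ and $\tau(u,a)$ is supported in $R$. It is a \emph{bisimulation} if moreover $\rho_u = \rho_v$ for all its pairs. We write $V \simul U$, respectively $V \sim U$, if such a relation contains $(v_0,u_0)$. We also need a version of Segala's forward simulation~\cite{Segala}.

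\begin{definition}\label{def:fwd}
A \emph{forward simulation} is a relation $R$ between states of $V$ and distributions on states of $U$ such that for all $(v,\Delta) \in R$,
\begin{enumerate}
\item $F_{\rho_u} \geq F_{\rho_v}$ for all $u \in \supp\Delta$, and
\item for each $a \in L$ there are pairs $(v',\Delta_{v'}) \in R$, one for each $v' \in \supp\tau(v,a)$, with
\[\sum_u \Delta(u)\,\tau(u,a) = \sum_{v'} \tau(v,a)(v')\,\Delta_{v'}.\]
\end{enumerate}
We write $U \fwd V$ if some forward simulation contains $(v_0,\delta_{u_0})$.
\end{definition}

\begin{proposition}\label{prop:sound}
$V \simul U$ implies $U \fwd V$, which implies $U \ft V$. In particular, $U \sim V$ implies $U \eqft V$.
\end{proposition}
\begin{proof}
Given a simulation, relate $v$ to every $\Delta$ supported on states related to $v$. Average the couplings of $\tau(v,a)$ and $\tau(u,a)$ with weights $\Delta(u)$, and let $\Delta_{v'}$ be the conditional law of the second coordinate given that the first is $v'$. This is a forward simulation.

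Now let $R$ witness $U \fwd V$, and let $\sigma$ be a scheduler for $V$. Our scheduler for $U$ maintains a simulated history $\omega$ of $V$, ending in some $v$, and a distribution $\Delta$ determined by $\omega$ with $(v,\Delta) \in R$. The invariant has three parts. The history $\omega$ is distributed as under $\sigma$. It has the same actions as the real history, and residence times at least as long. Given $\omega$, the real state $u$ has law $\Delta$.

The scheduler plays an action $a$ drawn from $\sigma(\omega)$, and observes a time $t$ and a state $u'$. Using an ordered coupling of $\rho_u$ and $\rho_v$, it draws $\bar t \geq t$ with law $\rho_v$. Since this law does not depend on $u$, the variables $\bar t$ and $u'$ are independent given $\omega$ and $a$, and $u'$ has law $\Delta' = \sum_u \Delta(u)\tau(u,a)$. The scheduler then draws $v'$ with probability $\tau(v,a)(v')\,\Delta_{v'}(u')/\Delta'(u')$, appends $a\,\bar t\,v'$ to $\omega$, and replaces $\Delta$ by $\Delta_{v'}$. This preserves the invariant, so the scheduler answers $\sigma$.
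\end{proof}

For memoryless schedulers, bisimilar processes need not be equally fast~\cite[Example~4.9]{PBL}. Contrary to a remark made there, that example does not carry over to schedulers with memory, since remembering the first action is enough to answer.

\begin{example}\label{ex:early}
All states in this example are action-independent and have residence time $\mu$, except for $z_1$, which has $\nu \neq \mu$. The states $z_0$ and $z_1$ move to a sink. For $0 \leq j \leq 6$, the state $x_j$ moves to $z_1$ with probability $j/6$ and to $z_0$ otherwise. Let $v_0$ move to $x_3$, and let $u_0$ move to $x_0$ or $x_6$ with equal probability. Then $U \fwd V$, but $V \not\simul U$. If there is only one action, then $U \eqft V$ although $U \not\sim V$.
\end{example}

\subsection{Comparison with Bisimulation}
A second action separates the processes of Example~\ref{ex:early}, since the scheduler of $U$ can report whether it is in $x_0$ or $x_6$. But each report carries only one bit, and without a clock this is not enough in general.

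\begin{example}\label{ex:parity}
Let $|L|=2$, and add to Example~\ref{ex:early} a state $s_I$ for each $I \subseteq \{1,2,3\}$. It picks $i \in \{1,2,3\}$ uniformly, and moves to $x_{2i-1}$ if $i \notin I$, and to $x_{2i-2}$ or $x_{2i}$ with equal probability if $i \in I$. Now let $u_0$ move to a uniformly chosen $s_I$ with $|I|$ even, and $v_0$ to one with $|I|$ odd. The $x_j$ are pairwise non-bisimilar, hence so are the $s_I$, and $U \not\sim V$.

Let $z$ be the state reached after three steps. In either process, the laws of $(a_1,a_2,a_3,z)$ under untimed schedulers form a convex polytope. Consider maximising the expectation of a function of this tuple. Given $a_1$ and $a_2$, the optimal value in $x_j$ is a maximum of two affine functions of $j$, so it is affine on at least two of the intervals $[0,2]$, $[2,4]$, $[4,6]$. The value of playing $a_2$ in $s_I$ therefore depends on at most one of the three bits of $I$, and the optimal value in $s_I$ on at most two. Any two bits are uniformly distributed under both parities. Hence the maxima agree, and the two polytopes are equal.

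Later actions can be drawn from their conditional law given the tuple, and given $z$ the times are independent of the actions. So $U$ and $V$ are equally fast for untimed schedulers. If $\mu$ and $\nu$ are Dirac measures, then the clock carries no information, and $U \eqft V$.
\end{example}

The following is our first main result.

\begin{theorem}\label{thm:bisim}
Let $|L| \geq 2$, and let all residence-time distributions of $U$ and $V$ be continuous. Then $U \eqft V$ if and only if $U \sim V$.
\end{theorem}

We assume these hypotheses until the end of the proof. Let $\sim_0$ relate all states. Let $s \sim_{n+1} s'$ if $\rho_s = \rho_{s'}$ and $\tau(s,a)(C) = \tau(s',a)(C)$ for all actions $a$ and all $\sim_n$-classes $C$. These equivalences decrease and stabilise at bisimilarity.

\begin{definition}
A \emph{test} of depth $n$ is a family $f = (f_w)_{1 \leq |w| \leq n}$ of rewards. We call the $f_a$ with $a \in L$ its \emph{first rewards}, and write $f^a$ for the test $(f_{aw})_w$ of depth $n-1$. The \emph{values} of $f$ are $h^f_s = 0$ for depth $0$, and otherwise
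\[Q^f_{s,a} = \rho_s\Big[f_a + \sum_r \tau(s,a)(r)\,h^{f^a}_r\Big], \qquad h^f_s = \max_{a \in L} Q^f_{s,a}.\]
We write $Q^f_s(x)$ for the vector $(Q^f_{s,a}(x))_{a \in L}$. A test of depth $n \geq 1$ \emph{separates at} $x \in \R$ if $Q^f_s(x) - Q^f_{s'}(x)$ is non-constant whenever $\rho_s = \rho_{s'}$ and $s \not\sim_n s'$.
\end{definition}

Values are bounded and continuous, and at depth $n$ they depend only on the $\sim_n$-class of $s$. By backward induction, $h^f_s(x)$ is the largest expectation of $\sum_{j \leq n} f_{a_1 \dots a_j}(x+T_j)$ that a scheduler can achieve from $s$. The points at which a test separates form an open set. This set does not depend on the first rewards, which cancel in the difference.

The main difficulty is to separate all pairs with a single test. Because of the maxima, tests for different pairs cannot simply be added, and Example~\ref{ex:parity} shows that this obstacle is real. We will treat one pair at a time, by adding a large reward that can be collected only on an unusually quick run. Such runs are too rare to undo the separations obtained earlier.

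\begin{proposition}\label{prop:separate}
For every $n \geq 1$ and every finite $X \subseteq \R$, some test of depth $n$ separates at all points of $X$.
\end{proposition}
\begin{proof}
For $n = 1$ there is nothing to separate. Assume the statement for $n$, and let $X$ be given. Choose a test $g$ of depth $n$ and $\xi_0 > 0$ such that $g$ separates at $x + m(\rho_s) + \xi$ for all $x \in X$, all states $s$, and all $\xi \in [0,\xi_0)$. For a family $\phi = (\phi_b)_{b \in L}$ of rewards, let $g(\phi)$ be $g$ with its first rewards replaced by $\phi$, and denote its values by $Q^\phi$ and $h^\phi$. It separates wherever $g$ does.

Let $r$ range over representatives of the $\sim_n$-classes $[r]$. A \emph{task} is a tuple $i = (s,s',a,x)$ with $\rho_s = \rho_{s'}$, $a \in L$, and $x \in X$, such that the numbers
\[c^i_r = \tau(s,a)([r]) - \tau(s',a)([r])\]
are not all zero. Note that $\sum_r |c^i_r| \leq 2$. We put $\nu_i = \rho_s$, $x_i = x$, and
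\[G^\phi_i = \sum_r c^i_r\,h^\phi_r, \qquad D^\phi_i(\xi) = \nu_i[G^\phi_i](x_i + \xi).\]
A pair $(\phi,\xi)$ with $\xi \in [0,\xi_0)$ \emph{solves} $i$ if $D^\phi_i(\xi) \neq 0$.

It suffices to find one pair that solves all tasks. Indeed, let $f$ be the test of depth $n+1$ whose first rewards are zero and in which $f^a$ is obtained from $g(\phi)$ by replacing every reward $\chi$ with $\lambda_a\chi(\cdot + \xi)$, where $\lambda_a > 0$. For $\rho_s = \rho_{s'}$ and $x \in X$, the $a$-th entry of $Q^f_s(x) - Q^f_{s'}(x)$ is $\lambda_a D^\phi_i(\xi)$ if $i = (s,s',a,x)$ is a task, and $0$ otherwise. If $s \not\sim_{n+1} s'$, some entry is non-zero. As $|L| \geq 2$, the vector is then constant only for $\lambda$ in a proper subspace. So $f$ separates on $X$ for a suitable $\lambda$.

Call a task $i$ \emph{balanced} if $\sum_r c^i_r\rho_r = 0$, and define its \emph{offset} as
\[o_i = x_i + m(\nu_i) + \min\{m(\rho_r) \mid c^i_r \neq 0\}.\]
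Starting from $\xi = 0$ and any $\phi$, we treat the balanced tasks in order of non-increasing offset. Suppose that $(\phi,\xi)$ solves those that precede the balanced task $i$. Steps 1--3 produce a pair that solves $i$ as well.

\textbf{(Step 1: earlier tasks stay solved)}
For $0 < \varepsilon \leq 1$ with $\xi + \varepsilon < \xi_0$, let $\psi$ be a reward that is positive before $o_i + \xi + \varepsilon$ and zero from there on. A \emph{perturbation} is a family
\[\phi'_b = \tilde\phi_b + \Gamma_b\,\psi,\]
where the $\tilde\phi_b$ are rewards with $\|\tilde\phi_b - \phi_b\|_\infty \leq \varepsilon$, and $\Gamma \in \Rp^L$ is arbitrary. Let $K = 1 + \max_{r,b}\|Q^\phi_{r,b}\|_\infty$. Since $\rho_r[\psi] \geq 0$, we have
\[\big|h^{\phi'}_r - (\max_b \Gamma_b)\,\rho_r[\psi]\big| \leq K.\]
Let $j$ be an earlier task. It is balanced, so $\sum_r c^j_r\rho_r[\psi] = 0$. Hence $|G^{\phi'}_j| \leq 2K$ however large $\Gamma$ is, and likewise $|G^\phi_j| \leq 2K$.

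Let $\xi' \in [\xi,\xi+\varepsilon]$. If $y \geq m(\nu_j) + \varepsilon$ and $c^j_r \neq 0$, then
\[x_j + \xi' + y + m(\rho_r) \geq o_j + \xi + \varepsilon \geq o_i + \xi + \varepsilon.\]
At the point $x_j + \xi' + y$ we therefore have $\rho_r[\psi] = 0$ and $|h^{\phi'}_r - h^\phi_r| \leq \varepsilon$. Integrating over $y$ gives
\[|D^{\phi'}_j(\xi') - D^\phi_j(\xi')| \leq 2\varepsilon + 4K\,F_{\nu_j}(m(\nu_j) + \varepsilon).\]
The right-hand side tends to $0$ with $\varepsilon$, because $\nu_j$ has no atom at $m(\nu_j)$. Also, $D^\phi_j$ is continuous and non-zero at $\xi$. We can thus fix $\varepsilon$ so that $(\phi',\xi')$ solves all earlier tasks, for every perturbation $\phi'$ and every $\xi' \in [\xi,\xi+\varepsilon]$.

\textbf{(Step 2: some perturbation changes $G_i$)}
Put $y_0 = x_i + m(\nu_i) + \xi$ and $\kappa_r = \rho_r[\psi](y_0)$. The set $A = \{r \mid c^i_r \neq 0,\ \kappa_r > 0\}$ is non-empty, since it contains any $r$ attaining the minimum in $o_i$. We claim that $\tilde\phi$ can be chosen so that the vectors
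\[p_r = Q^{\tilde\phi}_r(y_0)/\kappa_r, \qquad r \in A,\]
have pairwise non-constant differences.

If $\rho_r = \rho_{r'}$, this holds for every $\tilde\phi$, because $\kappa_r = \kappa_{r'}$ and $g$ separates at $y_0$. If $\rho_r \neq \rho_{r'}$, then $\alpha_{r,r'} = \rho_r/\kappa_r - \rho_{r'}/\kappa_{r'}$ is non-zero, since distinct probability measures are not proportional. By Lemma~\ref{lem:generic}, some reward $\chi$ has $\alpha_{r,r'}[\chi](y_0) \neq 0$ for all these pairs. Obtain $\tilde\phi$ from $\phi$ by adding $\eta\chi$ to one fixed component. This changes exactly one entry of $p_r - p_{r'}$, by a non-zero multiple of $\eta$, so the difference is constant for at most one $\eta$. A suitable small $\eta > 0$ proves the claim.

For this $\tilde\phi$ we have
\[G^{\phi'}_i(y_0) = \sum_{r \notin A} c^i_r\,h^{\tilde\phi}_r(y_0) + \sum_{r \in A} c^i_r\kappa_r \max_b\,(p_{r,b} + \Gamma_b).\]
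By Lemma~\ref{lem:max} we can fix $\Gamma$ so that $H = G^{\phi'}_i - G^{\tilde\phi}_i$ is non-zero at $y_0$.

\textbf{(Step 3: the change is visible in $D_i$)}
The function $H$ is bounded and continuous. It vanishes on $[y_0+\varepsilon,\infty)$, since there $\rho_r[\psi] = 0$ whenever $c^i_r \neq 0$. So $\sup\{y \mid H(y) \neq 0\}$ lies in $(y_0,y_0+\varepsilon]$. By Lemma~\ref{lem:titchmarsh} there is $\xi' \in (\xi,\xi+\varepsilon]$ with
\[D^{\phi'}_i(\xi') - D^{\tilde\phi}_i(\xi') = \nu_i[H](x_i + \xi') \neq 0.\]
Hence one of $(\phi',\xi')$ and $(\tilde\phi,\xi')$ solves $i$. Both solve the earlier tasks by Step~1.

\textbf{(Step 4: unbalanced tasks)}
Let $(\phi,\xi)$ now solve all balanced tasks, and put $\alpha_i = \nu_i * \sum_r c^i_r\rho_r$. Adding the same reward $\eta\chi$ to every $\phi_b$ adds $\eta\,\alpha_i[\chi](x_i+\xi)$ to $D^\phi_i(\xi)$. For balanced tasks this is zero. For the others $\alpha_i \neq 0$, because the Laplace transform of $\nu_i$ is positive. Choose $\chi$ for these tasks by Lemma~\ref{lem:generic}. Then all tasks are solved for all but finitely many $\eta > 0$.
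\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bisim}]
One direction is Proposition~\ref{prop:sound}. Suppose $U \eqft V$. Answering an optimal scheduler and applying Lemma~\ref{lem:answer}, in both directions, gives $h^f_{u_0}(0) = h^f_{v_0}(0)$ for every test $f$. Tests of depth $1$ with equal first rewards give $\rho_{u_0} = \rho_{v_0}$ by Lemma~\ref{lem:generic}. Adding a large constant to $f_a$ makes $a$ optimal in both start states, so $Q^f_{u_0}(0) = Q^f_{v_0}(0)$ for every $f$. By Proposition~\ref{prop:separate}, $u_0 \sim_n v_0$ for all $n$.
\end{proof}

The proof used continuity only to exclude an atom at the least point of each support. Our standing assumption that no probability is lost is also needed. Without it, a fair choice between a state that always continues and one that always stops could not be told from a state that continues with probability $1/2$.

Since bisimilarity can be computed by partition refinement~\cite{BEM}, we obtain the following.

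\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:bisim}, $U \eqft V$ is decidable in polynomial time, given rational transition probabilities and the partition of the states by residence-time distribution.
\end{corollary}

\section{Compositionality}
We use the synchronous composition of~\cite{PBL}. Given a commutative operation $\star$ on residence-time distributions, the states of $U \comp W$ are pairs, with
\[\tau((u,w),a) = \tau(u,a) \times \tau(w,a) \quad\text{and}\quad \rho_{(u,w)} = \star(\rho_u,\rho_w).\]
\emph{Minimum} and \emph{maximum composition} take the pointwise minimum and maximum of the distribution functions. On exponential distributions they take the minimum and maximum of the rates. \emph{Product composition} applies to exponential processes only, and multiplies the rates. All three are \emph{monotone}, meaning that $F_\mu \geq F_{\mu'}$ implies $F_{\star(\mu,\nu)} \geq F_{\star(\mu',\nu)}$. This is a property of $\star$ alone, unlike the monotonicity conditions of~\cite{PBL}, which involve the components and the context.

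\begin{proposition}\label{prop:comp}
If $U \sim V$, then $U \comp W \sim V \comp W$. If $\star$ is monotone and $U \fwd V$, then $U \comp W \fwd V \comp W$.
\end{proposition}
\begin{proof}
Given a bisimulation $R$, relate $(v,w)$ to $(u,w)$ for all $(v,u) \in R$ and all $w$. Given a forward simulation $R$, relate $(v,w)$ to $\Delta \times \delta_w$ for all $(v,\Delta) \in R$ and all $w$. Then the first condition of Definition~\ref{def:fwd} holds by monotonicity, and the second holds with $\Delta_{(v',w')} = \Delta_{v'} \times \delta_{w'}$.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:bisim}, $U \eqft V$ implies $U \comp W \eqft V \comp W$ for every $W$ and every $\star$.
\end{corollary}

We now turn to the preorder. An \emph{anomaly} is a triple $U,V,W$ with $U \ft V$ and $U \comp W \not\ft V \comp W$.

\subsection{Anomalies with Few Actions}

\begin{example}[{\cite[Section~5.1]{PBL}}]\label{ex:source}
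Let $|L| = 1$. Let $U$ pass through states with rates $2$ and $1/2$ and then enter an exponential sink, and let $V$ do the same with the two rates exchanged. Then $U \ft V$. A context of the same shape gives an anomaly for product composition if its rates are $10,\,1/10$, for minimum composition if they are $1,\,2$, and for maximum composition if they are $2,\,1$.

For untimed schedulers, giving the action several names changes nothing. The actions are then independent of the times, so $U$ can copy any scheduler of $V$, and the anomaly is still seen by summing over the words of length $2$.
\end{example}

With timed schedulers, anomalies also persist when a state has more successors than there are actions. The idea is that the scheduler of $V$ must then give the same report for two successors, and $U$ can hide a defect in the faster of the two.

\begin{theorem}\label{thm:anomaly}
Let $|L| = k \geq 2$. There are action-independent exponential SMDPs $U \ft V$ of branching degree $k+1$ such that each of minimum, maximum, and product composition has an anomaly $U,V,W$, where $W$ is exponential and has a deterministic Markov kernel.
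\end{theorem}
\begin{proof}
Let $p = 1/(k+1)$ and $\beta = p/(10k)$. The two processes are as follows.
\begin{center}
\begin{tabular}{lll}
state & rate & successors \\ \hline
$v_0$ & $1$ & $g$ with probability $1/k$, otherwise $\bot$ \\
$g$ & $1$ & each of $z_0,\dots,z_k$ with probability $p$ \\
$u_0$ & $1$ & each of $g_1,\dots,g_k$ with probability $1/k$ \\
$g_i$ & $2k$ & as for $g$, but with probability $\beta$ moved from $z_i$ to $z_{i-1}$ \\
$z_j$ & $j+1$ & $\bot$ \\
$\bot$ & $1$ & $\bot$
\end{tabular}
\end{center}

\textbf{(Step 1: answering from $g$)}
Starting in $g$, let $X$ be the residence time, $z_J$ the next state, $A$ the action chosen in $z_J$ by some randomised rule depending on $(X,J)$, and $Y$ the residence time in $z_J$. We claim that for each rule there are an index $i$ and a rule from $g_i$, with corresponding variables $X',J',A',Y'$, such that
\begin{equation}\label{eq:local}
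\prob(A' = c,\ X'+Y' \leq t) \geq \prob(A = c,\ X+Y \leq t) \qquad\text{for all } c \in L,\ t \geq 0.
\end{equation}
We have $\prob(J=j,\ 1 \leq X \leq 2) > p/5 = 2k\beta$. So for each $j$ there is an action $c_j$ such that the event $B_j = \{J=j,\ 1 \leq X \leq 2,\ A = c_j\}$ has probability at least $2\beta$. There are $k+1$ indices, so $c_j = c_i$ for some $j < i$. Using an independent coin, select an event $B \subseteq B_i$ of probability $\beta$. Define $(X',J')$ by cases.
\begin{itemize}
\item If $J \neq i$, let $J' = J$ and $X' = X/(2k)$.
\item On $B$, let $J' = i-1$ and let $X'$ be an independent exponential variable of rate $2k$.
\item On $C = \{J=i\} \setminus B$, let $J' = i$ and let $X' \leq X$ be exponential of rate $2k$ given $C$.
\end{itemize}
The last choice is possible because $\prob(C,\ X \leq x) \leq (p-\beta)(1-e^{-2kx})$ for all $x \geq 0$. For $x \geq 2$ this holds because the left side equals $p - \beta - pe^{-x}$. For $x \leq 2$ the left side is at most $p(1-e^{-x})$, while the right side is at least $\frac{19}{20}(1+e^{-2})\,p(1-e^{-x})$.

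The pair $(X',J')$ is distributed as a step from $g_i$. Write $Y = Z/(J+1)$ with $Z$ an independent exponential variable of rate $1$, and put $Y' = Z/(J'+1)$ and $A' = A$. The rule from $g_i$ is the conditional law of $A$ given $(X',J')$.

Outside $B$ we have $X'+Y' \leq X+Y$, and on $B$ we have $A = c_i$ and $X \geq 1$. So \eqref{eq:local} needs checking only for $c = c_i$ and $t \geq 1$. Let $\lambda = j+1$, so that $1 \leq \lambda \leq i \leq k$. On $B$ the variable $Y'$ has rate $i$, so the probability lost is at most
\[\prob(B,\ X'+Y' > t) \leq \beta\,\frac{2k}{2k-\lambda}\,e^{-\lambda t} \leq 2\beta e^{-\lambda t}.\]
On $B_j$ we have $A = c$, $X' \leq 1/2$, and $X \geq 1$, and $Y' = Y$ has rate $\lambda$. So the probability gained is at least
\[\prob(B_j,\ t-1 < Y \leq t - \tfrac12) \geq 2\beta\,(e^{\lambda} - e^{\lambda/2})\,e^{-\lambda t} \geq 2\beta e^{-\lambda t}.\]
This proves \eqref{eq:local}. All choices can be made measurably in any parameters of the rule, by taking least indices and quantile couplings.

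\textbf{(Step 2: $U \ft V$)}
Given $\sigma$ for $V$, the scheduler for $U$ again simulates a history of $V$. It draws $a_1$ as $\sigma$ does and copies $t_1$. In $g_i$ it draws $a_2$ from $\sigma(v_0a_1t_1g)$. The triple $(a_1,t_1,a_2)$ determines a rule from $g$, and hence an index by Step~1. This index equals $i$ with probability $1/k$, independently of the triple.

If it does not, the scheduler simulates a move to $\bot$, draws $a_2$ afresh, and continues as $\sigma$ does. Each real residence time, multiplied by the rate of its state, serves as the simulated one. If it does, the scheduler simulates a move to $g$, plays $a_2$, and chooses $a_3$ by the rule of Step~1. On reaching $\bot$, it draws $(X,J,Y)$ with the conditional law given $A = a_3$, coupled so that $X+Y \geq X'+Y'$. This is possible by \eqref{eq:local}. From then on it follows $\sigma$ and copies residence times.

The simulated run is distributed as under $\sigma$. It has the same actions as the real run, and each $T_n$ is at least as large. So $\sigma$ is answered.

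\textbf{(Step 3: the anomaly)}
Fix $N > 2k(k+1)/\beta$. Let $W$ move from $w_0$ to $w_1$ to a sink $w_2$, with rates $1,N,1$ for maximum and product composition, and $1,1,k+1$ for minimum composition. In each case $(z_j,w_2)$ has rate $j+1$. If $e_V$ and $e_U$ are the mean residence times in $(g,w_1)$ and $(g_i,w_1)$, then $e_V \leq e_U + 1/N$.

Take actions $a \neq b$. Let $\sigma$ always play $a$ in $V \comp W$, except that its second action is $b$ unless the state is $(g,w_1)$ and $T_1 \leq 1/N$. The words $aa$ and $aaa$ have the same positive probability. With $e_Z = \sum_{j=0}^k p/(j+1)$, we get
\[\expect^\sigma[T_3 \mid aaa] \leq 1/N + e_V + e_Z.\]
Under an answer $\sigma'$, the events $aa$ and $aaa$ also agree almost surely, by Lemma~\ref{lem:answer}. The event $aa$ is determined before the second residence time and the following state are drawn. Hence
\[\expect^{\sigma'}[T_3 \mid aaa] \geq e_U + e_Z + \min_{1 \leq i \leq k} \beta\Big(\frac1i - \frac1{i+1}\Big) > e_U + e_Z + 2/N.\]
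This exceeds the previous bound, which contradicts Lemma~\ref{lem:answer}.
\end{proof}

\subsection{Avoiding Anomalies with Enough Actions}
By Propositions~\ref{prop:sound} and~\ref{prop:comp}, monotone compositions have no anomalies for components on which $\ft$ coincides with $\fwd$. Without branching in $U$, one report is enough to force this.

\begin{theorem}\label{thm:det}
Let $|L| \geq 2$, let $U$ have a deterministic Markov kernel, and let $m(\rho_v) = 0$ for all states $v$ of $V$. Then $U \ft V$ if and only if $V \simul U$. In that case $U \comp W \ft V \comp W$ for every $W$ and every monotone $\star$.
\end{theorem}
\begin{proof}
It suffices to derive $V \simul U$ from $U \ft V$. Relate $v$ to $u$ if some word $w$ leads $U$ to $u$ and leads $V$ to $v$ with positive probability. As $U$ does not branch, the condition on transitions holds, and it remains to compare $\rho_u$ with $\rho_v$.

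Let $n = |w|$, $\varepsilon > 0$, and $a \neq b$. Let $\sigma$ play $w$, and then play $a$ if the state is $v$ and $T_n \leq \varepsilon$, and $b$ otherwise. The word $wa$ has some probability $q$, which is positive because residence times in $V$ can be arbitrarily short. It has the same probability under an answer $\sigma'$, so
\[q\,F_{\rho_u}(t+\varepsilon) \geq \prob^{\sigma'}_U(wa,\ T_{n+1} \leq t+\varepsilon) \geq \prob^\sigma_V(wa,\ T_{n+1} \leq t+\varepsilon) \geq q\,F_{\rho_v}(t).\]
Dividing by $q$ and letting $\varepsilon \to 0$ gives $F_{\rho_u} \geq F_{\rho_v}$.
\end{proof}

In particular, a second action makes the relation reject the unsafe replacement of Example~\ref{ex:source}. Neither hypothesis on the processes can simply be dropped.

\begin{example}
Take minimum composition, $W = V$, and any number of actions. First let $U$ have the fixed delays $1,2$ and $V$ the fixed delays $2,1$ before a common sink. Then $U \ft V$, but the first two steps take time $4$ in $U \comp W$ and time $3$ in $V \comp W$.

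Next let $\mu \neq \nu$ be exponential. Let the second state of $U$ have residence time $\mu$ or $\nu$ with equal probability, let that of $V$ have $\bar\mu = (\mu+\nu)/2$, and let all other states have $\mu$. Then $U \ft V$, by ignoring the state. The second delay has distribution function $F_{\bar\mu}$ in $V \comp W$, but only $F_{\bar\mu} - |F_\mu - F_\nu|/4$ in $U \comp W$.
\end{example}

For exponential processes we can allow branching. The scheduler of $V$ should now report both its state and whether the run is late. With $d$ successors this seems to need $d+1$ actions, but widely spaced deadlines make $d$ suffice when $d \geq 2$.

\begin{theorem}\label{thm:fwd}
Let $U$ and $V$ be action-independent and exponential, let $V$ have branching degree $d$, and let $|L| \geq \max\{2,d\}$. Then $U \ft V$ if and only if $U \fwd V$. In that case $U \comp W \ft V \comp W$ for every $W$ and every monotone $\star$.
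\end{theorem}
\begin{proof}
It suffices to derive $U \fwd V$ from $U \ft V$. Fix actions $a \neq b$. For each state $v$ of $V$, fix an injection $\ell_v$ from the successors of $v$ to $L$ that maps a successor of least rate to $a$. A path $\pi = v_0 \dots v_j$ of $V$, of probability $P(\pi) > 0$, is determined by its \emph{code}
\[w_\pi = a\,\ell_{v_0}(v_1) \cdots \ell_{v_{j-1}}(v_j) \in L^{j+1}.\]
Let $\Theta$ be the largest rate in $U$ and $V$, and let distinct rates differ by at least $\gamma > 0$.

Fix $n \geq 1$. The law of $T_n$ in $V$ does not depend on the scheduler. Choose $c_n > 0$ with $\prob_V(T_n > c_n) \leq 1/n$. For $j = n,\dots,1$, choose first $y_j > 0$ and then $c_{j-1} > c_j$ so that
\begin{equation}\label{eq:deadlines}
e^{\Theta c_j - \gamma y_j} \leq 1/n \quad\text{and}\quad e^{\Theta y_j}\,\prob_V(T_n > c_{j-1}) \leq 1/n.
\end{equation}
Let $\sigma$ begin with $a$. After the $j$-th transition, $1 \leq j \leq n$, leading from $v$ to $v'$, it plays
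\[\ell_v(v') \ \text{ if } T_j \leq c_j, \qquad a \ \text{ if } c_j < T_j \leq c_{j-1}, \qquad b \ \text{ if } T_j > c_{j-1}.\]
Later actions are arbitrary. Let $\sigma'$ answer $\sigma$. For $\pi = v_0 \dots v_j$ with $j \leq n$, put
\[q_\pi(u) = \prob^{\sigma'}_U(w_\pi,\ s_j = u).\]
We claim that
\begin{enumerate}
\item[(i)] $|\sum_u q_\pi(u) - P(\pi)| \leq 1/n$,
\item[(ii)] $\sum_{v'} q_{\pi v'}(u') \leq \sum_u q_\pi(u)\,\tau(u)(u')$ for all $u'$, if $j < n$, and
\item[(iii)] $q_\pi(u) \leq 2/n$ whenever $\theta(u) < \theta(v_j)$.
\end{enumerate}
A run of $V$ with $T_n \leq c_n$ spells the code of its own path, so (i) follows from Lemma~\ref{lem:answer}. Claim (ii) holds because the events $w_{\pi v'}$ are disjoint and contained in $w_\pi$.

For (iii), Lemma~\ref{lem:answer} gives, for all $t \geq 0$,
\begin{equation}\label{eq:tail}
q_\pi(u)\,e^{-\theta(u)t} \leq \prob^{\sigma'}_U(w_\pi,\ T_{j+1} > t) \leq \prob^\sigma_V(w_\pi,\ T_{j+1} > t).
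\end{equation}
For $j=0$ the right side is $e^{-\theta(v_0)t}$, so $q_\pi(u) = 0$. Let $j \geq 1$. A run of $V$ with $T_j \leq c_{j-1}$ has $T_i \leq c_i$ for all $i < j$. If it spells $w_\pi$, it has therefore followed $v_0 \dots v_{j-1}$. We distinguish two cases.

\textbf{(Case $w_\pi$ ends in $a$)} Every run that spells $w_\pi$ has $T_j \leq c_{j-1}$. Its state after $j$ steps is thus a successor of $v_{j-1}$, and has rate at least $\theta(v_j)$ by the choice of $\ell_{v_{j-1}}$. The right side of \eqref{eq:tail} is at most $e^{-\theta(v_j)(t - c_{j-1})}$, and letting $t \to \infty$ gives $q_\pi(u) = 0$.

\textbf{(Case $w_\pi$ does not end in $a$)} A run that spells $w_\pi$ either has $T_j > c_{j-1}$, or has followed $\pi$ with $T_j \leq c_j$. The right side of \eqref{eq:tail} is at most $\prob_V(T_n > c_{j-1}) + e^{-\theta(v_j)(t - c_j)}$. Taking $t = y_j$ and using \eqref{eq:deadlines} gives $q_\pi(u) \leq 2/n$.

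Now let $n \to \infty$ along a subsequence on which every $q_\pi(u)$ converges, and call the limits $\bar q_\pi(u)$. By (i), $\Delta_\pi = \bar q_\pi/P(\pi)$ is a probability distribution. By (iii), it is supported on states of rate at least $\theta(v_j)$. In the limit both sides of (ii) have total mass $P(\pi)$, so equality holds:
\[\sum_u \Delta_\pi(u)\,\tau(u) = \sum_{v'} \tau(v_j)(v')\,\Delta_{\pi v'}.\]
The pairs $(v_j,\Delta_\pi)$ thus form a forward simulation, and it contains $(v_0,\delta_{u_0})$.
\end{proof}

Theorem~\ref{thm:fwd} places no restriction on the branching of $W$ or on its use of actions. Together with Example~\ref{ex:source} and Theorem~\ref{thm:anomaly}, it gives the exact threshold.

\begin{theorem}\label{thm:threshold}
Let $d \geq 1$, and let $\star$ be minimum, maximum, or product composition. The following are equivalent.
\begin{enumerate}
\item $U \ft V$ implies $U \comp W \ft V \comp W$ for all action-independent exponential $U$ and $V$ of branching degree at most $d$ and all exponential $W$.
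\item $|L| \geq \max\{2,d\}$.
\end{enumerate}
\end{theorem}

\section{Conclusion}
We have seen that a scheduler with a clock and a choice of actions exposes much more of a process than the trace-based definition of the faster-than relation suggests. For finite processes that accept all of at least two actions and have continuous residence times, being equally fast is the same as being bisimilar. For two classes of components the preorder becomes a simulation or a forward simulation, and then no condition on the context is needed to rule out anomalies under monotone composition. For action-independent exponential components we have found exactly how many actions this takes.

Some cases remain open. Our results on anomalies do not cover pairs in which the faster component branches and transitions depend on the action. Theorem~\ref{thm:bisim} fails for fixed delays, and we do not know whether it holds for distributions such as the geometric ones, which have infinite support but an atom at their least value. Finally, we have no characterisation of the equally-fast relation for memoryless or untimed schedulers, where it differs from bisimilarity.

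\end{document}
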